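# A Short Stability and Steady-State Analysis of the Reduced-Communication Diffusion LMS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**: The reduced-communication diffusion least mean-square (RC-DLMS) algorithm lets each node of an adaptive network listen to a random selection of its neighbors. We give a short, self-contained proof of the result of Arablouei, Werner, Doğançay, and Huang on its mean stability, mean-square stability, and steady-state mean-square deviation. All stability claims follow from one inequality for the largest block of the error correlation matrix. The proof keeps the fourth-order moments of the regressors exactly and uses no small-step-size argument. It also closes a gap in the original analysis.

## 1. Introduction

In diffusion-based estimation, the nodes of a network alternate between learning from their own data and averaging the estimates found in their neighborhoods [1], [2]. Since the averaging consumes power and bandwidth, it is attractive to use only some of the links at a time. The probabilistic diffusion least mean-square (P-DLMS) algorithm switches individual links on at random [3]. In the reduced-communication DLMS (RC-DLMS) algorithm, each node instead draws a fixed number of neighbors.

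The main result of Arablouei, Werner, Doğançay, and Huang [4] on the RC-DLMS algorithm has three parts. First, the algorithm is stable in the mean over the usual LMS step-size range. Second, it is mean-square stable whenever a matrix $\mathbf F$, which describes the adaptation alone, is stable. If $\mathbf F$ is replaced by its small-step-size approximation, this holds over the same range. Third, the steady-state mean-square deviation (MSD) has a closed form. However, the argument for the second part infers the stability of a product from one factor being stable and the other stochastic. This inference is not valid in general, so a complete proof must use more structure.

Several methods are available for such problems. In [1] and [5], the block maximum norm is used to show that convex combination preserves mean stability. The mean-square step-size condition of [1] rests on a small-step-size approximation. In [6] and [7], convexity gives a scalar recursive bound on the largest MSD in the network, with random topologies allowed in [7]. This short argument proves boundedness but does not give the limit, and it needs a stronger condition than the stability of $\mathbf F$. In [8], which treats general costs, the steady-state MSD is found up to a higher-order term. That proof uses a fourth-moment bound on the error, an auxiliary long-term model, an estimate of the distance to this model, and a covariance recursion written with block Kronecker products. The same products are used in [9]. In [10], a local mean-square stability condition is given for networks with transmission errors. The work of [11] tracks the correlations between pairs of nodes for white Gaussian inputs and fixed weights. For a single LMS filter, the second-moment update is treated as a symmetric operator on matrices in [12].

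In this paper, we derive all three parts from one inequality. We borrow the block maximum norm from [1], [5], the node-pair viewpoint from [8], [11], and the use of symmetry from [12]. The simplification comes from noticing that the *exact* matrix $\mathbf F$ is already symmetric and acts on each pair of nodes separately. The elementary reasoning known for the mean therefore settles the mean-square problem directly. No weighted variance relation, preliminary MSD bound, auxiliary model, or block Kronecker calculus is needed. The proof is in Sections 3.2–3.6 and relies only on basic linear algebra.

## 2. Algorithm description

*2.1. Diffusion least mean-square algorithm*

A connected network of $K$ nodes seeks a vector $\mathbf h\in\mathbb R^{L}$. The data of node $k$ at time $n$ obey

$$y_{k,n}=\mathbf x_{k,n}^T\mathbf h+v_{k,n} \tag{1}$$

with regressor $\mathbf x_{k,n}\in\mathbb R^L$ and noise $v_{k,n}\in\mathbb R$. Let $\mathcal N_k$ be the set of the $d_k$ neighbors of node $k$, not counting $k$. The DLMS algorithm [2] performs an adaptation followed by a consultation:

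$$\mathbf z_{k,n}=\mathbf w_{k,n-1}+\mu_k\mathbf x_{k,n}\big(y_{k,n}-\mathbf x_{k,n}^T\mathbf w_{k,n-1}\big), \tag{2}$$

$$\mathbf w_{k,n}=\mathbf z_{k,n}+\sum_{l\in\mathcal N_k}c_{k,l}(\mathbf z_{l,n}-\mathbf z_{k,n}). \tag{3}$$

Here, $\mu_k>0$, $c_{k,l}\ge0$, and $\sum_{l\in\mathcal N_k}c_{k,l}\le1$.

*2.2. Reduced-communication diffusion least mean-square algorithm*

In the RC-DLMS algorithm, node $k$ draws $m_k$ of its neighbors uniformly and independently of the other nodes, where $0\le m_k\le d_k$. Set $a_{k,l,n}=1$ if it draws node $l$ at time $n$ and $a_{k,l,n}=0$ otherwise. The consultation becomes

$$\mathbf w_{k,n}=\mathbf z_{k,n}+\sum_{l\in\mathcal N_k}a_{k,l,n}c_{k,l}(\mathbf z_{l,n}-\mathbf z_{k,n})=\sum_{l=1}^K b_{k,l,n}\mathbf z_{l,n}, \tag{4}$$

where $b_{k,l,n}$ collects the coefficient of $\mathbf z_{l,n}$. The $K\times K$ matrix $[b_{k,l,n}]$ is right-stochastic, i.e., it is nonnegative with unit row sums.

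## 3. Performance analysis

The statements *T1*–*T3* derived below make up the main result of [4]. We write $\rho(\cdot)$ for the spectral radius and call a matrix stable if its spectral radius is below one. The Frobenius norm is $\|\cdot\|_F$, the Kronecker product is $\otimes$, and $\operatorname{vec}\{\cdot\}$ stacks the columns of a matrix, so that

$$\operatorname{vec}\{\mathbf C\mathbf Y\mathbf C^T\}=(\mathbf C\otimes\mathbf C)\operatorname{vec}\{\mathbf Y\}.$$

*3.1. Assumptions*

We work in the model of [4]:

*A1*: The regressors are independent across nodes and time, and $\mathbf R_k=E[\mathbf x_{k,n}\mathbf x_{k,n}^T]$ is positive-definite. For the mean-square statements, their fourth-order moments are finite and constant in time.

*A2*: The noise samples are independent of each other and of the regressors. They have mean zero and, at node $k$, variance $\zeta_k^2$.

*A3*: The neighbor selections are independent and identically distributed over time and are independent of the regressors and noise. The initial estimates have finite second moments and are independent of all these variables.

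Some of these conditions are tacit in [4]. There, positive-definiteness is needed for the step-size range, the fourth-order moments for the definition of $\mathbf F$, and *A3* for the independence of the current selections from the past error.

*3.2. Network update equation*

Stack the errors $\mathbf w_{k,n}-\mathbf h$ in $\check{\mathbf w}_n$ and the vectors $\mu_k\mathbf x_{k,n}v_{k,n}$ in $\mathbf g_n$. Define

$$\mathbf A_{k,n}=\mathbf I_L-\mu_k\mathbf x_{k,n}\mathbf x_{k,n}^T,\qquad \mathbf A_n=\operatorname{blockdiag}\{\mathbf A_{1,n},\dots,\mathbf A_{K,n}\},\qquad \mathbf B_n=[b_{k,l,n}]\otimes\mathbf I_L .$$

Then, (1), (2), and (4) read

$$\check{\mathbf w}_n=\mathbf B_n(\mathbf A_n\check{\mathbf w}_{n-1}+\mathbf g_n). \tag{5}$$

By *A1*–*A3*, the quantities $\mathbf B_n$, $(\mathbf A_n,\mathbf g_n)$, and $\check{\mathbf w}_{n-1}$ are mutually independent, and every term that is linear in the current noise has mean zero. Hence, the mean of the error and its correlation matrix $\mathbf P_n=E[\check{\mathbf w}_n\check{\mathbf w}_n^T]$ satisfy

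$$E[\check{\mathbf w}_n]=\bar{\mathbf B}\bar{\mathbf A}\,E[\check{\mathbf w}_{n-1}], \tag{6}$$

$$\operatorname{vec}\{\mathbf P_n\}=\mathbf D^T\big(\mathbf F\operatorname{vec}\{\mathbf P_{n-1}\}+\operatorname{vec}\{\mathbf H\}\big), \tag{7}$$

where $\bar{\mathbf A}=E[\mathbf A_n]$, $\bar{\mathbf B}=E[\mathbf B_n]$, and

$$\mathbf F=E[\mathbf A_n\otimes\mathbf A_n],\qquad \mathbf D^T=E[\mathbf B_n\otimes\mathbf B_n],$$

$$\mathbf H=E[\mathbf g_n\mathbf g_n^T]=\operatorname{blockdiag}\{\mu_1^2\zeta_1^2\mathbf R_1,\dots,\mu_K^2\zeta_K^2\mathbf R_K\}.$$

The matrices $\mathbf F$, $\mathbf D$, and $\mathbf H$ are those of [4]. The approximation of $\mathbf F$ used there is $\hat{\mathbf F}=\bar{\mathbf A}\otimes\bar{\mathbf A}$.

*3.3. Largest-block inequality*

For a complex $LK\times LK$ matrix $\mathbf Y$ with $L\times L$ blocks $\mathbf Y_{i,j}$, define the norm

$$\|\mathbf Y\|_b=\max_{i,j}\|\mathbf Y_{i,j}\|_F .$$

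Let $\mathbf A$ be any random real symmetric block-diagonal matrix with square-integrable $L\times L$ blocks $\mathbf A^{(1)},\dots,\mathbf A^{(K)}$. Let $\mathbf B=[b_{k,l}]\otimes\mathbf I_L$, where $[b_{k,l}]$ is any random right-stochastic matrix. Either matrix may be constant. Set

$$\mathbf G=E[\mathbf A\otimes\mathbf A],\qquad \mathbf Q=E[\mathbf B\otimes\mathbf B].$$

Given $\mathbf Y$, define $\mathbf Z$ and $\mathbf W$ by $\operatorname{vec}\{\mathbf Z\}=\mathbf G\operatorname{vec}\{\mathbf Y\}$ and $\operatorname{vec}\{\mathbf W\}=\mathbf Q\operatorname{vec}\{\mathbf Z\}$. In terms of blocks,

$$\mathbf Z_{i,j}=E\big[\mathbf A^{(i)}\mathbf Y_{i,j}\mathbf A^{(j)}\big],\qquad \mathbf W_{k,l}=\sum_{i,j}E[b_{k,i}b_{l,j}]\,\mathbf Z_{i,j}. \tag{8}$$

Being real symmetric, $\mathbf G$ multiplies Euclidean lengths by at most $\rho(\mathbf G)$. Applying this to the matrix that keeps only the $(i,j)$th block of $\mathbf Y$ gives $\|\mathbf Z_{i,j}\|_F\le\rho(\mathbf G)\|\mathbf Y_{i,j}\|_F$. The weights $E[b_{k,i}b_{l,j}]$ are nonnegative and sum to one over $(i,j)$, so each block of $\mathbf W$ is an average of blocks of $\mathbf Z$. Thus,

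$$\|\mathbf W\|_b\le\|\mathbf Z\|_b\le\rho(\mathbf G)\,\|\mathbf Y\|_b . \tag{9}$$

If $\operatorname{vec}\{\mathbf Y\}$ is an eigenvector of $\mathbf{QG}$ with eigenvalue $\lambda$, then $\mathbf W=\lambda\mathbf Y$, and (9) gives $|\lambda|\le\rho(\mathbf G)$. We have proved the following lemma:

*L1*: For all such $\mathbf A$ and $\mathbf B$, we have $\rho(\mathbf{QG})\le\rho(\mathbf G)$.

*3.4. Mean stability*

Take $(\mathbf A,\mathbf B)=(\bar{\mathbf A},\bar{\mathbf B})$ in *L1*, so that $\mathbf{QG}=(\bar{\mathbf B}\bar{\mathbf A})\otimes(\bar{\mathbf B}\bar{\mathbf A})$. Since $\rho(\mathbf C\otimes\mathbf C)=\rho(\mathbf C)^2$ for any square $\mathbf C$, we get $\rho(\bar{\mathbf B}\bar{\mathbf A})\le\rho(\bar{\mathbf A})$. The blocks of $\bar{\mathbf A}$ are $\bar{\mathbf A}_k=\mathbf I_L-\mu_k\mathbf R_k$. Therefore, (6) yields:

*T1*: The RC-DLMS algorithm is stable in the mean, with $E[\check{\mathbf w}_n]\to\mathbf 0$, if $\rho(\bar{\mathbf A})<1$, i.e., if

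$$0<\mu_k<\frac{2}{\lambda_{\max}\{\mathbf R_k\}}\quad\forall k. \tag{10}$$

*3.5. Mean-square stability*

Take $(\mathbf A,\mathbf B)=(\mathbf A_n,\mathbf B_n)$ and then $(\bar{\mathbf A},\mathbf B_n)$ in *L1*. The product $\mathbf{QG}$ is $(\mathbf{FD})^T$ in the first case and $(\hat{\mathbf F}\mathbf D)^T$ in the second. Hence,

$$\rho(\mathbf{FD})\le\rho(\mathbf F),\qquad \rho(\hat{\mathbf F}\mathbf D)\le\rho(\bar{\mathbf A})^2 .$$

An affine recursion with a stable coefficient matrix converges to its unique fixed point. Applied to (7), this gives:

*T2*: If $\mathbf F$ is stable, so is $\mathbf{FD}$. The RC-DLMS algorithm is then mean-square stable, and from any initialization $\mathbf P_n$ converges to the matrix $\mathbf P$ given by

$$\operatorname{vec}\{\mathbf P\}=(\mathbf I_{L^2K^2}-\mathbf D^T\mathbf F)^{-1}\mathbf D^T\operatorname{vec}\{\mathbf H\}. \tag{11}$$

If $\mathbf F$ is replaced by $\hat{\mathbf F}$ in (7) and (11), the recursion is stable and converges to the corresponding limit whenever (10) holds.

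*3.6. Steady-state mean-square deviation*

Let $\mathbf e_k$ be the $k$th column of $\mathbf I_K$. The MSD of node $k$ at time $n$ is the trace of the $(k,k)$th block of $\mathbf P_n$, which equals $\operatorname{vec}^T\{\mathbf P_n\}\operatorname{vec}\{\mathbf e_k\mathbf e_k^T\otimes\mathbf I_L\}$. Transposing (11), we obtain:

*T3*: If $\mathbf F$ is stable, the steady-state MSDs of node $k$ and of the network are

$$\eta_k=\operatorname{vec}^T\{\mathbf H\}\,\mathbf D(\mathbf I_{L^2K^2}-\mathbf{FD})^{-1}\operatorname{vec}\{\mathbf e_k\mathbf e_k^T\otimes\mathbf I_L\}, \tag{12}$$

$$\eta=\frac1K\sum_{k=1}^K\eta_k=\frac1K\operatorname{vec}^T\{\mathbf H\}\,\mathbf D(\mathbf I_{L^2K^2}-\mathbf{FD})^{-1}\operatorname{vec}\{\mathbf I_{LK}\}. \tag{13}$$

Under (10), the same expressions with $\hat{\mathbf F}$ give the limits $\hat\eta_k$ and $\hat\eta$ of the approximate recursion.

This completes the proof. It used the selection rule only through *A3* and right-stochasticity, so *T1*–*T3* hold for the P-DLMS algorithm as well.

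## 4. Evaluation and examples

The material of this section is not needed for *T1*–*T3*. It makes their ingredients explicit and shows what their hypotheses cover.

*4.1. Moments of the combination weights*

By (8), $\mathbf D$ is determined by the numbers $E[b_{k,i,n}b_{l,j,n}]$, which are listed case by case in [4]. They fit in a single formula. Let

$$\mathbf u_{k,r}=c_{k,r}(\mathbf e_r-\mathbf e_k),\qquad \mathbf s_k=\sum_{r\in\mathcal N_k}\mathbf u_{k,r},\qquad p_k=\frac{m_k}{d_k},\qquad q_k=\frac{m_k(m_k-1)}{d_k(d_k-1)},$$

with $q_k=0$ if $d_k=1$. By (4), the transposed $k$th row of $[b_{k,l,n}]$ is $\mathbf b_{k,n}=\mathbf e_k+\sum_{r\in\mathcal N_k}a_{k,r,n}\mathbf u_{k,r}$. Distinct rows are independent. One given neighbor is drawn with probability $p_k$, and two given neighbors with probability $q_k$. With $\delta_{k,l}$ denoting the Kronecker delta, it follows that

$$E[\mathbf b_{k,n}\mathbf b_{l,n}^T]=(\mathbf e_k+p_k\mathbf s_k)(\mathbf e_l+p_l\mathbf s_l)^T+\delta_{k,l}\Big[(p_k-q_k)\sum_{r\in\mathcal N_k}\mathbf u_{k,r}\mathbf u_{k,r}^T+(q_k-p_k^2)\mathbf s_k\mathbf s_k^T\Big].$$

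For the P-DLMS algorithm with independent links of probabilities $p_{k,r}$, replace $p_k\mathbf s_k$ by $\sum_r p_{k,r}\mathbf u_{k,r}$, likewise for $l$, and the bracket by $\sum_r p_{k,r}(1-p_{k,r})\mathbf u_{k,r}\mathbf u_{k,r}^T$.

*4.2. Step-sizes for which $\mathbf F$ is stable*

By (8) and *A1*, $\mathbf F$ acts on the vectorized $(k,k)$th block as $\mathbf F_k=E[\mathbf A_{k,n}\otimes\mathbf A_{k,n}]$. It acts on the $(k,l)$th block, $k\ne l$, as $\bar{\mathbf A}_l\otimes\bar{\mathbf A}_k$. For any real unit vector $\mathbf u$,

$$(\mathbf u^T\bar{\mathbf A}_k\mathbf u)^2\le E[(\mathbf u^T\mathbf A_{k,n}\mathbf u)^2]=(\mathbf u\otimes\mathbf u)^T\mathbf F_k(\mathbf u\otimes\mathbf u)\le\rho(\mathbf F_k).$$

Hence, $\rho(\bar{\mathbf A}_k)^2\le\rho(\mathbf F_k)$, and so $\rho(\mathbf F)=\max_k\rho(\mathbf F_k)$. The hypothesis of *T2* thus says that the second-moment recursion of each isolated node is stable. It also implies (10).

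Next, let $\boldsymbol\Delta_n=\mathbf A_n-\bar{\mathbf A}$, so that $\mathbf F-\hat{\mathbf F}=E[\boldsymbol\Delta_n\otimes\boldsymbol\Delta_n]$. This matrix annihilates the off-diagonal blocks. On the $(k,k)$th block, its spectral norm is at most

$$E\big[\|\mathbf A_{k,n}-\bar{\mathbf A}_k\|_F^2\big]\le\mu_k^2E\big[\|\mathbf x_{k,n}\|^4\big]=:\epsilon_k .$$

Therefore, $\rho(\mathbf F_k)\le\rho(\bar{\mathbf A}_k)^2+\epsilon_k$. Suppose that

$$0<\mu_k<\frac{\lambda_{\min}\{\mathbf R_k\}}{E[\|\mathbf x_{k,n}\|^4]}\quad\forall k. \tag{14}$$

As $E[\|\mathbf x_{k,n}\|^4]\ge(\operatorname{tr}\mathbf R_k)^2$, we have $\mu_k\lambda_{\max}\{\mathbf R_k\}<1$ and thus $\rho(\bar{\mathbf A}_k)=1-\mu_k\lambda_{\min}\{\mathbf R_k\}$. Since $\epsilon_k<\mu_k\lambda_{\min}\{\mathbf R_k\}$, condition (14) is sufficient for $\mathbf F$ to be stable.

*4.3. Accuracy of the approximation*

Let $\mathbf F$ be stable, let $\hat{\mathbf P}$ be the limit of the approximate recursion, and set $\epsilon=\max_k\epsilon_k$. Subtracting the two fixed-point equations gives

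$$\operatorname{vec}\{\mathbf P-\hat{\mathbf P}\}=\mathbf D^T\hat{\mathbf F}\operatorname{vec}\{\mathbf P-\hat{\mathbf P}\}+\mathbf D^T(\mathbf F-\hat{\mathbf F})\operatorname{vec}\{\mathbf P\}.$$

Applying (9) to the two terms, with $\mathbf A=\bar{\mathbf A}$ and $\mathbf A=\boldsymbol\Delta_n$, respectively, we get

$$\big(1-\rho(\bar{\mathbf A})^2\big)\|\mathbf P-\hat{\mathbf P}\|_b\le\epsilon\|\mathbf P\|_b .$$

By the Cauchy–Schwarz inequality, $\|\mathbf P\|_b\le\max_l\eta_l$, and the modulus of the trace of a block is at most $\sqrt L$ times its Frobenius norm. Consequently,

$$|\eta_k-\hat\eta_k|\le\frac{\sqrt L\,\epsilon}{1-\rho(\bar{\mathbf A})^2}\,\max_l\eta_l .$$

For a common step-size $\mu\to0$, the fraction is $O(\mu)$. It does not depend on the topology or on the numbers $m_k$.

*4.4. Examples*

The first example shows why the block structure in (8) is needed. The symmetric matrix $\frac{2}{11}\begin{bmatrix}4&2\\2&1\end{bmatrix}$ has spectral radius $10/11$. Its product with the left-stochastic matrix $\begin{bmatrix}1&1\\0&0\end{bmatrix}$ has the eigenvalue $12/11$. Stochasticity of $\mathbf D$ alone therefore does not justify *T2*.

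The second example shows that the mean-square claim under (10) holds only for the approximate recursion, which is the setting in which [4] derives it. Take two linked nodes with $L=1$, standard Gaussian regressors, $c_{1,2}=c_{2,1}=1/2$, $m_k=1$, step-size $\mu$, and noise variance $\zeta^2>0$. After one iteration, the nodes share their estimate, and its MSD then obeys

$$\eta(n)=(1-2\mu+2\mu^2)\,\eta(n-1)+\mu^2\zeta^2/2 .$$

This diverges for $1\le\mu<2$, although (10) holds.

The third example shows that *T2* reaches beyond the scalar bounds of [6], [7]. Let every node have zero-mean Gaussian regressors with covariance $\mathbf R=\operatorname{diag}\{2,1\}$ and step-size $\mu=0.3$. The Gaussian fourth-moment formula gives, for any $2\times2$ matrix $\mathbf Y$,

$$E[\mathbf A_{k,n}\mathbf Y\mathbf A_{k,n}]=\mathbf Y-\mu(\mathbf{RY}+\mathbf{YR})+\mu^2\big(\mathbf R(\mathbf Y+\mathbf Y^T)\mathbf R+\operatorname{tr}\{\mathbf{RY}\}\mathbf R\big).$$

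This map acts on the diagonal entries of $\mathbf Y$ as $\begin{bmatrix}0.88&0.18\\0.18&0.67\end{bmatrix}$ and on the other two as $\begin{bmatrix}0.28&0.18\\0.18&0.28\end{bmatrix}$. Hence, $\rho(\mathbf F)\approx0.983$, and *T2* applies to every topology. On the other hand, $E[\mathbf A_{k,n}^2]=\operatorname{diag}\{1.06,0.85\}$, so a noise-free adaptation can increase the MSD. An argument that requires each adaptation to contract the MSD cannot cover this case.

## 5. Conclusion

We proved the mean stability, mean-square stability, and steady-state MSD expressions of the RC-DLMS algorithm from one observation. Apart from the noise term, adaptation scales the Frobenius norm of each block of the error correlation matrix by at most $\rho(\mathbf F)$, and consultation only averages the blocks. Three substitutions in the resulting inequality gave the three stability claims of [4], and the MSD was read from the fixed point. The same inequality bounded the error of the customary small-step-size approximation.
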